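# Freeness of All Operators from Two Unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary $k$-design makes all operators asymptotically $k$-free, whereas a time-independent Hamiltonian can do so only for a restricted class. We ask how much time dependence is needed to lift this restriction. Consider a drive that switches between two fixed $D\times D$ unitaries: one Haar-random gate, and any independent unitary with asymptotically uniform eigenphases. We work at infinite temperature, fix an order $k$ and a precision $\epsilon$, and prove the following with probability tending to one as $D\to\infty$. Under random switching, all operators of norm at most one are $k$-free, with mean error at most $\epsilon$, after a time that does not depend on $D$. This includes operators chosen with full knowledge of the two unitaries. For $k\ge2$, spectral-gap estimates give only a time of order $\ln D$. A dimension-independent time also suffices for the time average along any fixed normal switching sequence. For slowly recurrent sequences, the number of non-free times in a window of any fixed length is bounded independently of the operators, of that length, and of $D$. On these time scales the evolution is far from being even a $1$-design.

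## I. Introduction

This paper asks whether a dynamics with very few ingredients can make *every* operator free, and how long that takes.

Two large matrices in Haar-random relative position are asymptotically free [1,2]. Their out-of-time-order correlators (OTOCs) are then fixed by their separate moments. Fava, Kurchan and Pappalardi [3] truncated this property at a finite order, called it $k$-freeness, and identified two routes to it. A unitary $k$-design yields $k$-freeness for all operators. Chaotic Hamiltonian evolution yields it for operators that obey the full Eigenstate Thermalization Hypothesis, and they argued that this happens after an operator-dependent *free-$k$ time*. They suggested that this time grows with $k$ and can be compared with the design time.

Each route has a cost. A design needs a number of unitaries that grows with the dimension $D$. A Hamiltonian has conserved quantities, which never become free from themselves. The literature on dynamics largely follows this division. Freeness has been established for observables independent of a random Hamiltonian [4], and for local observables in solvable models [5–7]. Aperiodic drives and quenches have been used to produce Haar statistics, but through averages over times that must grow with $D$ [8,9].

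Here we show that both costs can be avoided. It is enough to interrupt the evolution irregularly with one generic gate, always the same one. The free-$k$ time is then bounded uniformly over all operators of norm at most one, and independently of $D$.

The difficulty is that the operators may depend on the dynamics. A $2k$-point correlator contains $4kD^2$ adjustable real parameters, while two unitaries contain only $2D^2$. We show that keeping a correlator away from its free value costs information of order $D^2$ on each time scale, and that the costs of separated scales add up. The operators can therefore pay for only a bounded number of scales.

Section II states the results and Sec. III collects the tools. Section IV proves the main estimate, which Sec. V converts into statements about time evolution. Section VI discusses limitations and Sec. VII lists open questions. Three auxiliary lemmas are proved in the appendices.

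## II. Summary

### Drives built from two unitaries

Write $\langle X\rangle=\operatorname{Tr}X/D$ and $\|X\|_2=\langle X^\dagger X\rangle^{1/2}$. Our standing assumption on $U_0,U_1\in\mathrm U(D)$ is the following.

> **(H)** $U_1$ is Haar distributed. $U_0$ is deterministic or independent of $U_1$, and for every $n\ge1$, $\langle U_0^n\rangle\to0$ in probability as $D\to\infty$.

For example, $U_0$ may be a second Haar unitary. It may also be $e^{-iH}$ for $N$ non-interacting spins, $H=\sum_j\sigma^z_j$, since then $\langle U_0^n\rangle=(\cos n)^N$.

The pair is drawn once and then kept fixed. "With high probability" (w.h.p.) means with probability tending to one over this draw as $D\to\infty$, with all other parameters fixed. A binary sequence $x$ defines the evolution
$$U_x(t)=U_{x_t}\cdots U_{x_1}.$$

### Distance from freeness

A *tuple of order $k$* is a list $\mathcal O=(A_1,B_1,\dots,A_k,B_k)$ of matrices of operator norm at most one. Its OTOC under a unitary $V$, and the value predicted by freeness [2,3], are
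$$F_{\mathcal O}(V)=\langle V^\dagger A_1VB_1\cdots V^\dagger A_kVB_k\rangle,\qquad 
F^{\rm free}_{\mathcal O}=\sum_{\pi\in NC(k)}\kappa_\pi(A_1,\dots,A_k)\,\langle B_1,\dots,B_k\rangle_{\pi^*}.$$
Here $\kappa_\pi$ are the free cumulants and $\pi^*$ is the Kreweras complement. We study
$$\Delta_{\mathcal O}(V)=|F_{\mathcal O}(V)-F^{\rm free}_{\mathcal O}|\le2 .$$
Lower orders are included by setting some operators to the identity.

### Main results

Assume (H), fix $k\ge1$ and $0<\epsilon\le1$, and put
$$\tau_k(\epsilon)=\exp\!\big[c\,k^3\epsilon^{-2}\ln^3(2k/\epsilon)\big],$$
where $c$ is a sufficiently large absolute constant. All suprema below run over tuples of order $k$.

**Theorem 1 (random drive).** Let the bits of $x$ be independent and fair. Then w.h.p.
$$\sup_{t\ge\tau_k(\epsilon)}\ \sup_{\mathcal O}\ \mathbb E_x\,\Delta_{\mathcal O}(U_x(t))\le\epsilon. \tag{1}$$

The operators may depend on $U_0$, $U_1$ and $t$. The absolute value is inside the average, so Eq. (1) controls typical realizations of the drive as well as the averaged correlator.

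It also controls the cumulants used in Ref. [3]. The cumulant $\kappa_{2k}(A_1(t),B_1,\dots,A_k(t),B_k)$, with $A(t)=U_x(t)^\dagger AU_x(t)$, is a fixed polynomial in OTOCs of order $k$ that vanishes at their free values. Its mean modulus is therefore $O_k(\epsilon)$.

The drive need not be random. A sequence is *normal* if every block of $d$ bits has limiting frequency $2^{-d}$, for every $d$. The binary Champernowne sequence is an explicit example.

Call a sequence *slowly recurrent*, with constant $\Lambda\ge1$, if for every $d$ distinct occurrences of a block of length $d$ start at least $d^3/\Lambda$ steps apart. Such sequences exist: Beck [10] proved that the separation can exceed $(3/2)^d$ for all large $d$.

**Theorem 2 (a fixed drive).**

(a) If $x$ is normal, there is $T_0=T_0(k,\epsilon,x)$, independent of $D$, such that w.h.p.
$$\sup_{T\ge T_0}\ \sup_{\mathcal O}\ \frac1T\sum_{t=1}^T\Delta_{\mathcal O}(U_x(t))\le\epsilon .$$

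(b) If $x$ is slowly recurrent with constant $\Lambda$, then for every fixed $T$, w.h.p.
$$\sup_{n\ge0}\ \sup_{\mathcal O}\ \#\{n<t\le n+T:\ \Delta_{\mathcal O}(U_x(t))>\epsilon\}\le\tau_k(\epsilon)^\Lambda .$$

Here the operators may depend on the whole sequence $x$ as well. Any one prescribed time can be made exceptional, by taking a traceless unitary $A$ and $B=A(t)^\dagger$. Part (b) bounds the number of exceptional times independently of $T$.

Finally, the free-$k$ time for all operators must diverge with $k$.

**Theorem 3 (lower bound).** If $4^t\le k$ and $\epsilon<1$, then w.h.p. there is a tuple of order $k$ with $\Delta_{\mathcal O}(U_x(t))>\epsilon$ for all $2^t$ drives of length $t$.

These results separate freeness from designs. An ensemble of $m$ unitaries maps a pure state to a state of rank at most $m$. That state has trace distance at least $1-m/D$ from the maximally mixed state.

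Now let $t\to\infty$ slowly with $D$ in Theorem 1. The resulting ensemble is asymptotically $k$-free for every $k$, uniformly over all tuples, while its distance from a $1$-design tends to the maximum. Exact agreement of all averaged OTOCs with their Haar values characterizes designs [11]. Asymptotic agreement does not.

### Relation to earlier work

For $k=1$, dimension-independent decay of averaged correlators is the quantum expander property, which Hastings proved for Haar unitaries [12]. Spectral gaps for the $k$-fold channel follow from the work of Hastings and Harrow [13] and, in sharp form, of Bordenave and Collins [14].

A gap bounds the error of an averaged OTOC by a constant times $D^{k-1}e^{-\gamma t}$, with $\gamma>0$. For $k\ge2$ this gives a time of order $\ln D$, the best earlier bound we know that covers all operators. Theorem 1 removes the dependence on $D$. Section VI shows that the expander property alone cannot do this.

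The closest result on operators that depend on the unitaries is due to Jekel and Kunnawalkam Elayavalli [15], following Houdayer and Ioana [16]. They prove approximate freeness uniformly over classes of matrices with covering numbers $e^{\delta D^2}$, for small $\delta$. Their method combines a net with concentration of measure. We borrow the net, but our class is the entire unit ball, which is too large for their union bound.

## III. Notions and notations

We identify an element of the free group $\mathbb F_2$ with the corresponding word in $U_0^{\pm1},U_1^{\pm1}$. Its identity is $e$ and its left regular representation is $\lambda$.

### A. Facts about Haar unitaries

We use three known results.

**(F1)** For fixed $k$, the Haar average satisfies $\int F_{\mathcal O}(V)\,dV=F^{\rm free}_{\mathcal O}+o(1)$, uniformly in $\mathcal O$. This follows from the Weingarten expansion [2,3].

**(F2)** Take $U_0$ as in (H), together with finitely many Haar unitaries independent of it and of each other. The normalized trace of each nontrivial reduced word in them tends to zero in probability [1].

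**(F3)** Let $U_0,U_1$ be independent Haar unitaries, and let $(a_g)$ be finitely many fixed coefficients. Consider the map $Y\mapsto\sum_ga_g\,gYg^{-1}$ on traceless matrices with the norm $\|\cdot\|_2$. Its operator norm converges almost surely to $\|\sum_ga_g\lambda(g)\|$. This is Corollary 3 of Ref. [14] for the adjoint representation.

### B. Heat flow on the unitary group

Fix $k$, and let $\mathcal F$ be the set of functions $f=F_{\mathcal O}-\int F_{\mathcal O}$. It is closed under multiplication by phases.

It is also closed under left and right translations. Indeed, replacing $V$ by $WVW'$ amounts to
$$A_i\to W^\dagger A_iW,\qquad B_i\to W'B_iW'^\dagger, \tag{2}$$
and this changes neither the Haar average nor the free value.

For Hermitian $X$, let $\partial_Xf(V)=\frac{d}{d\theta}f(e^{i\theta X}V)|_{\theta=0}$. Define the matrix $\nabla f$ by $\partial_Xf=\langle X\nabla f\rangle$. An orthonormal basis $\{E_\alpha\}$ of the Hermitian matrices, for $\|\cdot\|_2$, satisfies
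$$D^{-2}\sum_\alpha E_\alpha ME_\alpha=\langle M\rangle\,\mathbb I. \tag{3}$$
Put $\mathcal L=D^{-2}\sum_\alpha\partial_{E_\alpha}^2$ and $P_u=e^{u\mathcal L}$.

**Lemma 4.** Let $f\in\mathcal F$.

(i) $\nabla f$ is traceless and $\|\nabla f\|_2\le2k$.

(ii) The form $\mathrm H(X,Y)=\partial_\theta\partial_{\theta'}f(e^{i\theta X}e^{i\theta'Y}V)|_{0}$ is a sum of $4k^2$ terms $\pm\langle XMYM'\rangle$. The matrices $M,M'$ have norm at most one and do not depend on $X,Y$.

(iii) $P_uf$ is an average of elements of $\mathcal F$. Moreover, $|P_uf-f|\le4k^2u$ and $|P_uf|\le2\pi k\,e^{-u/2}$.

The proof is in App. A.

For functions $\psi$ of the pair $(U_0,U_1)$, let $\mathbb L$ be the sum of the operators $\mathcal L$ in the two variables, and put $Q_s=e^{s\mathbb L}$. We write $|\nabla\psi|^2$ for the sum of $|\partial_{E_\alpha}\psi|^2$ over $\alpha$ and over both variables.

### C. Regular words

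Let $g$ be a reduced word of length $L$. For a reduced word $w$, count its occurrences in $g$ and in $g^{-1}$ together. Let $N_d(g)$ be the largest such count over words $w$ of length $d$. We call $g$ *$\Lambda$-regular*, with $\Lambda\ge1$, if
$$N_d(g)\le1+\Lambda L/d^3\qquad\text{for all }d\ge1. \tag{4}$$
Every block of a slowly recurrent drive is $\Lambda$-regular, and so is its inverse.

The Cayley tree of $\mathbb F_2$ has edges $\{h,hU_i\}$. Let $\Gamma$ be the path from $e$ to $g$ in this tree.

**Lemma 5.** Let $g$ be $\Lambda$-regular, of length $L\ge1$.

(i) For $y\ne e$, the paths $\Gamma$ and $y\Gamma$ share at most $(\Lambda L)^{1/3}$ edges.

(ii) The sum over the vertices of $\Gamma$ satisfies $\big\|\sum_{v\in\Gamma}\lambda(v)\big\|<9\sqrt{\Lambda L}$.

**Lemma 6.** A uniformly random word of length $L$ in $U_0,U_1$, without inverses, fails to be $5$-regular with probability at most $c_1L^{-1/2}$. Here $c_1$ is an absolute constant.

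Both lemmas are proved in App. B.

## IV. Freeness on most length scales

Theorems 1 and 2 follow from one estimate.

**Proposition 7.** Assume (H). Set
$$b=\lceil100k/\epsilon\rceil,\qquad J=\lceil3\Lambda kb^2\ln^2b\rceil .$$
Let $g_1,\dots,g_J$ be fixed $\Lambda$-regular words whose lengths satisfy
$$L_1\ge\Lambda b^6,\qquad L_{j+1}\ge b^3L_j. \tag{5}$$
Then w.h.p.
$$\sup_{\mathcal O}\ \frac1J\sum_{j=1}^J\Delta_{\mathcal O}(g_j)\le\epsilon .$$

The proof selects the worst operators for a given pair $(U_0,U_1)$ and then lets the pair diffuse. A correlator along a word of length $L$ relaxes to its Haar value at diffusion time about $1/L$. During that interval, the operators must lose information about the pair. The intervals for different $j$ are disjoint, and the initial information is $O(kD^2\ln b)$.

Dissipation of information along unitary Brownian motion underlies Voiculescu's liberation process [17]. Bounding a selection bias by mutual information is familiar from Ref. [18]. Sharing a finite entropy among many scales is in the spirit of Tao's entropy decrement argument [19].

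Until the last step of this section, $U_0$ and $U_1$ are independent Haar unitaries, and $\mathbb E$ averages over them.

### A. A long word under weak noise

**Lemma 8.** Let $g$ be a fixed $\Lambda$-regular word of length $L$. As $D\to\infty$,
$$\mathbb E\sup_{f\in\mathcal F}|\nabla(f\circ g)|^2\le648\,\Lambda k^2L+o(1), \tag{6}$$
$$\mathbb E\sup_{f\in\mathcal F}\big|\mathbb L(f\circ g)-L\,(\mathcal Lf)\circ g\big|\le16k^2(\Lambda L)^{1/3}+o(1). \tag{7}$$

Equation (7) says that, as seen by OTOCs, the word diffuses like a single unitary at $L$ times the rate. Its derivation is a form of the loop equation for the heat kernel [20].

*Proof.* Write the $\ell$-th edge of $\Gamma$ as $\{h_\ell,h_\ell U_{i_\ell}\}$. Let $\sigma_\ell=\pm1$ be the exponent of the $\ell$-th letter of $g$. Multiply the generator $U_m$ on the left by $e^{i\theta X}$, and move each inserted factor to the left of the word. This gives
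$$g\ \longrightarrow\ \Big(\prod_{\ell:\,i_\ell=m}e^{i\theta X_\ell}\Big)g,\qquad X_\ell=\sigma_\ell h_\ell Xh_\ell^{-1}, \tag{8}$$
with $\ell$ increasing from left to right.

By Eq. (8), the gradient of $f\circ g$ in the variable $U_m$ is
$$\sum_{\ell:\,i_\ell=m}\sigma_\ell\,h_\ell^{-1}\,\nabla f(g)\,h_\ell .$$
The $h_\ell$ in this sum are distinct vertices of $\Gamma$. Since the matrices $\lambda(v)$ have nonnegative entries,
$$\Big\|\sum_{\ell:\,i_\ell=m}\sigma_\ell\lambda(h_\ell^{-1})\Big\|\le\Big\|\sum_{v\in\Gamma}\lambda(v)\Big\|<9\sqrt{\Lambda L}.$$
The matrix $\nabla f(g)$ is traceless, so (F3) applies. Hence w.h.p., simultaneously for all $f$,
$$|\nabla(f\circ g)|^2\le2\cdot81\Lambda L\cdot4k^2=648\,\Lambda k^2L .$$

Next, the second derivative along Eq. (8) is
$$\sum_\ell\mathrm H(X_\ell,X_\ell)+2\sum_{\ell<\ell'}\mathrm H(X_\ell,X_{\ell'}),$$
with $\mathrm H$ evaluated at $V=g$. Sum over $X=E_\alpha$ and over $m$, and divide by $D^2$. Conjugation preserves orthonormal bases, so each of the $L$ diagonal terms gives $(\mathcal Lf)(g)$.

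For an off-diagonal pair, put $y=h_{\ell'}h_\ell^{-1}$. By Eq. (3), each term of Lemma 4(ii) becomes
$$\pm\langle My\rangle\langle M'y^{-1}\rangle .$$
The element $y$ maps edge $\ell$ to edge $\ell'$. Thus $y\neq e$, and by Lemma 5(i) a given $y$ arises from at most $(\Lambda L)^{1/3}$ pairs.

By (F2), w.h.p. the Gram matrix of all reduced words of length at most $2L$ has norm at most $2$. On this event, $\sum_{|y|\le2L}|\langle My\rangle|^2\le2$ for *every* $M$ with $\|M\|\le1$. The matrices $M,M'$ do not depend on $\ell,\ell'$. Cauchy–Schwarz therefore bounds the total off-diagonal contribution by
$$2\cdot4k^2\cdot(\Lambda L)^{1/3}\cdot2 .$$

Both suprema in the lemma are always at most $4k^2L^2$. The exceptional events thus contribute $o(1)$ to the expectations. ∎

### B. An entropy budget

Partition $\mathrm U(D)^2$ into $n$ measurable cells $\Omega_a$, discarding null cells. For $s>0$, define
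$$p_a(s)=Q_s\mathbf 1_{\Omega_a},\qquad S(s)=-\sum_a\mathbb E\,p_a(s)\ln p_a(s).$$
The functions $p_a(s)$ are smooth and positive, and they sum to one. Hence $0\le S(s)\le\ln n$.

**Lemma 9.** The function $S$ is nondecreasing. For smooth real functions $\psi_a$, put $m(s)=\sum_a\mathbb E[\mathbf 1_{\Omega_a}Q_s\psi_a]$. Then for $0<s<s'$,
$$|m(s')-m(s)|^2\le(s'-s)\,\frac{S(s')-S(s)}{D^2}\ \mathbb E\max_a|\nabla\psi_a|^2 .$$

*Proof.* Since $Q_s$ is self-adjoint, $m=\sum_a\mathbb E[p_a\psi_a]$. Integration by parts gives
$$\frac{dS}{ds}=\frac1{D^2}\sum_a\mathbb E\frac{|\nabla p_a|^2}{p_a},\qquad\frac{dm}{ds}=-\frac1{D^2}\sum_a\mathbb E\,\nabla p_a\cdot\nabla\psi_a .$$
By Cauchy–Schwarz and $\sum_ap_a=1$,
$$\Big|\frac{dm}{ds}\Big|^2\le\frac1{D^2}\,\frac{dS}{ds}\ \mathbb E\max_a|\nabla\psi_a|^2 .$$
Integrate from $s$ to $s'$ and apply Cauchy–Schwarz again. ∎

### C. Proof of Proposition 7

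By (F1), it suffices to show that w.h.p.
$$Z(U_0,U_1):=\sup_{f\in\mathcal F}\frac1J\sum_j|f(g_j)|\le0.9\,\epsilon .$$
Throughout the proof, $D$ is sufficiently large.

*Step 1: record the worst operators.* The operator-norm unit ball has a $1/b$-net with at most $(3b)^{2D^2}$ points. Replacing a tuple by nearby net points changes $f$ by at most $4k/b$.

For each pair $(U_0,U_1)$, choose a tuple of net points that maximizes $\sum_j|f(g_j)|$. Also choose phases $\omega_j\in\{\pm1,\pm i\}$ that maximize $\operatorname{Re}[\omega_jf(g_j)]$. Break ties in a fixed order.

These choices form a label $a=(f,\omega_1,\dots,\omega_J)$ and define the cells $\Omega_a$. Since $b>3^4$, their number satisfies
$$\ln n\le4kD^2\ln(3b)+J\ln4\le5kD^2\ln b. \tag{9}$$
Put $\psi_{a,j}=\operatorname{Re}[\omega_jf\circ g_j]$, and let $m_j(s)$ be the corresponding function in Lemma 9. Then
$$\mathbb EZ\le\frac{4k}b+\frac{\sqrt2}J\sum_jm_j(0). \tag{10}$$

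*Step 2: locate the relaxation.* Set
$$s_j^-=\frac1{b^2L_j},\qquad s_j^+=\frac{2\ln b}{L_j}.$$
By Eq. (5), the intervals $[s_j^-,s_j^+]$ are disjoint.

Let $\eta_j(U_0,U_1)$ be the supremum in Eq. (7) for $g_j$. It also bounds the same expression for any average of elements of $\mathcal F$, and in particular for $P_uf$. Differentiate $Q_r[(P_{L_j(s-r)}f)\circ g_j]$ in $r$ and integrate over $[0,s]$. This gives the pointwise bound
$$\big|Q_s(f\circ g_j)-(P_{L_js}f)\circ g_j\big|\le\int_0^sQ_r\eta_j\,dr .$$

The right-hand side does not depend on $f$, so the bound can be used with a different $f$ on each cell. For $s\le s_j^+$, its mean is at most
$$s_j^+\,\mathbb E\eta_j\le32k^2b^{-4}\ln b+o(1)\le k/b,$$
by Eqs. (5) and (7). Lemma 4(iii) now yields
$$|m_j(s_j^-)-m_j(0)|\le\frac{4k^2}{b^2}+\frac kb\le\frac{2k}b,\qquad|m_j(s_j^+)|\le\frac{2\pi k}b+\frac kb\le\frac{8k}b. \tag{11}$$

*Step 3: add the costs.* Lemma 9 and Eq. (6) give
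$$|m_j(s_j^+)-m_j(s_j^-)|^2\le\frac{2\ln b}{L_j}\cdot\frac{S(s_j^+)-S(s_j^-)}{D^2}\cdot650\,\Lambda k^2L_j .$$
The length $L_j$ cancels. The intervals are disjoint, so the entropy increments sum to at most $\ln n$. By Eq. (9) and Cauchy–Schwarz,
$$\frac1J\sum_j|m_j(s_j^+)-m_j(s_j^-)|\le\Big(\frac{6500\,\Lambda k^3\ln^2b}J\Big)^{1/2}\le\frac{47k}b .$$
Together with Eqs. (10) and (11), this gives
$$\mathbb EZ\le(4+57\sqrt2)\,k/b\le0.85\,\epsilon .$$

In each variable, $Z$ is phase invariant and $2kL_J$-Lipschitz for $\|\cdot\|_2$. The Poincaré inequality of App. A gives $\operatorname{Var}Z=O(D^{-2})$. Hence $Z\le0.86\,\epsilon$ w.h.p.

*Step 4: general $U_0$.* Let $(U_0,U_1)$ satisfy (H), and draw an independent Haar unitary $\tilde U_0$. The spectral distributions of $U_0$ and $\tilde U_0$ both converge in probability to the uniform distribution on the circle.

Match their eigenvectors in order of eigenphase. This gives a unitary $W$, independent of $U_1$, with $\|WU_0W^\dagger-\tilde U_0\|_2\to0$ in probability. The matrix $\tilde U_1=WU_1W^\dagger$ is Haar distributed and independent of $\tilde U_0$.

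By Eq. (2), $Z$ is invariant under simultaneous conjugation. Its Lipschitz bound then gives $Z(U_0,U_1)-Z(\tilde U_0,\tilde U_1)\to0$ in probability. ∎

## V. From length scales to times

There are finitely many words of bounded length. Proposition 7 therefore holds w.h.p. for all admissible families up to any fixed length at once. By Eq. (2), on that event each such family satisfies
$$\frac1J\sum_j\Delta_{\mathcal O}(g_jW)\le\epsilon\quad\text{for every tuple }\mathcal O\text{ and every unitary }W. \tag{12}$$
Because $W$ is arbitrary, finitely many words can control arbitrarily late times.

### A. Random drives: proof of Theorem 1

Take $\Lambda=5$ and $L_j=10\,b^{3j+3}$. Work on the event (12) for these lengths, and let $t\ge L_J$.

From a uniform string $x$ of length $t$, build a string $x^{(j)}$ in three steps. Keep the first $t-L_j/2$ bits, flip the next bit, and resample the remaining bits. Each $x^{(j)}$ is again uniform, and
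$$U_{x^{(j)}}(t)=g_jU_x(t),\qquad g_j=q'q^{-1}.$$
Here $q$ and $q'$ are the words for the last $L_j/2$ steps of $x$ and $x^{(j)}$. Their rightmost letters differ, so $g_j$ is reduced and has length $L_j$.

A subword with exponents of both signs must contain the junction of $g_j$ or of $g_j^{-1}$. One junction is $U_0U_1^{-1}$ and the other is $U_1U_0^{-1}$, so such a subword occurs only once in total. It follows that
$$N_d(g_j)\le\max\{1,N_d(q'q)\}.$$

The word $q'q$ is uniform, conditioned on an event of probability $1/2$. By Lemma 6, the probability that some $g_j$ is not $5$-regular is at most $2c_1\sum_jL_j^{-1/2}\le c_1\epsilon$. Equation (12) therefore gives
$$\mathbb E_x\Delta_{\mathcal O}(U_x(t))=\mathbb E_{x,x^{(1)},\dots,x^{(J)}}\frac1J\sum_j\Delta_{\mathcal O}(g_jU_x(t))\le(1+2c_1)\epsilon .$$
Finally, $\ln L_J=O\big(k^3\epsilon^{-2}\ln^3(2k/\epsilon)\big)$. Rescaling $\epsilon$ by an absolute constant proves the theorem. ∎

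### B. Time averages: proof of Theorem 2(a)

Use the same lengths and the same event. Let $g_{t,j}$ be the word for the steps $t+1,\dots,t+L_j$. Shifting the summation variable gives
$$\frac1T\sum_{t=1}^T\Delta_{\mathcal O}(U_x(t))\le\frac1T\sum_{t=1}^T\frac1J\sum_j\Delta_{\mathcal O}(g_{t,j}U_x(t))+\frac{2L_J}T .$$

By normality and Lemma 6, for all large $T$ the fraction of times at which some $g_{t,j}$ is not $5$-regular is at most $c_1\epsilon$. The threshold depends only on $k,\epsilon,x$. At all other times, Eq. (12) applies.

If also $T\ge2L_J/\epsilon$, the right-hand side is at most $(2+2c_1)\epsilon$. Rescale $\epsilon$. ∎

### C. Exceptional times: proof of Theorem 2(b)

Work on the event (12) for all admissible families of $\Lambda$-regular words of length at most $T$. Put $\ell_0=\lceil\Lambda b^6\rceil$ and $r=2b^3+1$.

Suppose that some tuple has more than $\ell_0r^J$ times with $\Delta_{\mathcal O}>\epsilon$ in one window. Some residue class modulo $\ell_0$ contains a set $\mathcal T_J$ of at least $r^J$ of these times.

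Given $\mathcal T_j$ with $j\ge1$ and $|\mathcal T_j|\ge r^j$, divide its convex hull into $r$ equal intervals. Let $\mathcal T_{j-1}$ be the part of $\mathcal T_j$ in the most populated interval, so that $|\mathcal T_{j-1}|\ge r^{j-1}$. At least $b^3$ intervals lie on one side of the chosen one. The endpoint $t_j$ of $\mathcal T_j$ on that side satisfies
$$t_j\notin\mathcal T_{j-1},\qquad\operatorname{dist}(t_j,\mathcal T_{j-1})\ge b^3\operatorname{diam}\mathcal T_{j-1}.$$

Choose any $t_0\in\mathcal T_0$. The lengths $L_j=|t_j-t_0|$ satisfy Eq. (5). Each word $g_j=U_x(t_j)U_x(t_0)^{-1}$ is a block of the drive or the inverse of one, so it is $\Lambda$-regular.

Equation (12) with $W=U_x(t_0)$ now contradicts the fact that every $t_j$ is exceptional. Since $\ell_0r^J\le\tau_k(\epsilon)^\Lambda$ when $c$ is large enough, the claim follows. ∎

## VI. Limits of the mechanism

### A. Growth with $k$: proof of Theorem 3

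We use nested commutators, as in picture-hanging puzzles [21]. Let $g_1,\dots,g_m$ be the $m=2^t$ possible evolutions. Draw an auxiliary Haar unitary $R$, and put
$$w_j(V)=(V^\dagger RV)(g_j^\dagger Rg_j)^{-1}.$$
Pair up the $w_j$, take the group commutator of each pair, and repeat until a single word $w$ remains.

This word has $4^t$ factors $w_j^{\pm1}$. After padding with identities, $\langle w(V)\rangle=F_{\mathcal O}(V)$ for a unitary tuple of order $k$. Since $w_j(g_j)=\mathbb I$, we have $F_{\mathcal O}(g_j)=1$ for every $j$.

Now regard $U_0,U_1,R,V$ as free generators. The conjugates of $R$ by distinct words in $U_0,U_1,V$ freely generate a subgroup. Hence so do $w_1,\dots,w_m$, and $w$ is a nontrivial word.

By (F2) and (F1), $F^{\rm free}_{\mathcal O}\to0$ in probability. So w.h.p. some choice of $R$ gives $\Delta_{\mathcal O}(g_j)>\epsilon$ for all $j$. ∎

### B. Periodic drives

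Some irregularity of the drive is necessary. If $x$ has period $p$, choose a traceless unitary $A$ that commutes with $U_x(p)$, and take $B=A^\dagger$. Then $\Delta_{\mathcal O}=1$ at every multiple of $p$, already for $k=1$.

### C. Expansion is not enough

Take two independent uniform permutation matrices of size $D+1$, restricted to the orthogonal complement of the constant vector. The normalized traces of their nontrivial words tend to zero, and they satisfy the norm bound in (F3) [22]. They therefore have both properties used in Lemma 8.

Let $A$ be the compression of a diagonal sign matrix with trace $O(1)$. Diagonal matrices stay diagonal under permutations. Thus $\langle A(t)AA(t)A\rangle=1-O(1/D)$ at all times, while the free value tends to zero.

Theorem 1 thus fails for this pair at $k=2$. The further property of Haar unitaries that our proof uses is the invariance of their distribution under heat flow.

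## VII. Conclusions and perspectives

Under (H), irregular switching between two fixed unitaries removes the restriction of freeness to a special class of observables. At fixed order and precision, this takes a time independent of the dimension. Forming even an approximate $1$-design with the same random drive takes at least of order $\ln D$ steps.

Three questions remain open.

- Our bounds on the free-$k$ time, $\log_4k$ and $\tau_k(\epsilon)$, are far apart. The upper bound is exponential because the argument gains a fixed amount of information per geometric scale.
- The Fibonacci and Thue–Morse drives have long repeated blocks that violate Eq. (4). We do not know whether their time averages make all operators free.
- We have used a global Haar gate and the infinite-temperature trace. We do not know an explicit pair of unitaries with the same property, or the right analogue at finite temperature.

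## Appendix A: Proof of Lemma 4

A derivative $\partial_X$ inserts $\pm iX$ at one of the $2k$ occurrences of $V$ or $V^\dagger$. By cyclicity of the trace, $\nabla f$ is a sum of $2k$ matrices of norm at most one. It is traceless because $f(e^{i\theta}V)=f(V)$. This proves (i). Making two insertions proves (ii).

The function $P_uf$ is the average of the left translates of $f$ over the heat kernel, and these translates belong to $\mathcal F$. By (ii) and Eq. (3), $|\mathcal Lf|\le4k^2$. Hence $|P_uf-f|\le4k^2u$.

Phase-invariant functions descend to $\mathrm{PU}(D)$. With the metric $\langle X^2\rangle$, this group has Ricci curvature
$$\operatorname{Ric}(X,X)=\tfrac D2\operatorname{Tr}X^2=\tfrac{D^2}2\langle X^2\rangle,$$
and $\mathcal L$ is $D^{-2}$ times its Laplacian. The Bakry–Émery gradient estimate [23] shows that $P_u$ contracts Lipschitz constants by the factor $e^{-u/2}$. The diameter is at most $\pi$, and $P_uf$ has mean zero. Therefore $|P_uf|\le2\pi ke^{-u/2}$. ∎

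The same curvature bound holds on $\mathrm{PU}(D)^2$. It gives the Poincaré inequality $\operatorname{Var}Z\le2D^{-2}\,\mathbb E|\nabla Z|^2$ used in Sec. IV C [23].

## Appendix B: Properties of regular words

### 1. Proof of Lemma 5

The number of occurrences of $w$ in $g$ and $g^{-1}$ equals the number of vertices $v$ with $v,vw\in\Gamma$.

(i) The intersection $\Gamma\cap y\Gamma$, if nonempty, is a path. Suppose it runs from $z$ to $zw$ and has length $d\ge1$. Then $v=z$ and $v=y^{-1}z$ are two distinct vertices with $v,vw\in\Gamma$. So $N_d\ge2$, and Eq. (4) forces $d^3\le\Lambda L$.

(ii) The left and right regular representations are equivalent. It therefore suffices to bound the matrix
$$K(h,z)=\mathbf 1[z\in h\Gamma],\qquad h,z\in\mathbb F_2 .$$
We split it according to position in the tree, as in the proof of Haagerup's inequality [24]. Define the *depth* of a nonzero entry as the distance from $z$ to the vertex of $h\Gamma$ nearest to $e$.

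Every row and every column has $L+1$ nonzero entries. A row has one entry of depth $0$, and at most two entries of each positive depth.

Fix a column $z$ and an integer $d\ge1$. If the entry $(h,z)$ has depth at least $d$, the first $d$ steps from $z$ towards $e$ stay in $h\Gamma$. They spell a word $w$ that depends only on $z$ and $d$. The vertex $v=h^{-1}z$ then satisfies $v,vw\in\Gamma$. So the column has at most $N_d$ entries of depth at least $d$.

Put $d_*=\lfloor(\Lambda L)^{1/3}\rfloor+1$. By Eq. (4), $N_{d_*}\le1$, and $N_d\le2\Lambda L/d^3$ for $d<d_*$. Split $K$ into the parts of depth $0,1,\dots,d_*-1$ and the part of depth at least $d_*$.

By the Schur test, the squared norm of each part is at most its largest row sum times its largest column sum. Hence
$$\|K\|\le2\sqrt{L+1}+\sum_{1\le d<d_*}\sqrt{2N_d}\le\big(2\sqrt2+2\zeta(3/2)\big)\sqrt{\Lambda L}<9\sqrt{\Lambda L}.\qquad∎$$

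### 2. Proof of Lemma 6

We may assume $L\ge2$. Put $d_0=\lceil3\log_2L\rceil$. Two distinct positions carry the same block of length $d_0$ with probability $2^{-d_0}$, even when the blocks overlap. Thus, outside an event of probability at most $1/L$, we have $N_d\le1$ for all $d\ge d_0$.

Now let $d<d_0$. The number of occurrences of a given block has mean at most $L2^{-d}$. Its variance is at most $2dL2^{-d}$, because disjoint blocks are independent. Chebyshev's inequality and a union bound over the $2^d$ blocks give
$$\Pr\big[N_d>L2^{-d}+L/d^3\big]\le2d^7/L .$$
Since $2^{-d}\le4/d^3$, the word is $5$-regular except with probability at most $(1+2d_0^8)/L\le c_1L^{-1/2}$. ∎
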